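# The Least Lag of Monotone Extended State Observers for Discrete-Time Linear Systems without Invariant Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete-time plant without invariant zeros, a decoupled model-based extended state observer (MB-ESO) reconstructs step disturbances monotonically when the $m$ eigenvalues of each channel are placed at one point $\omega\in(0,1)$. Its lag, the worst-case error per unit of disturbance variation, is then $m+m\omega/(1-\omega)$. This paper asks how much of that lag can be removed while keeping both monotonicity and the gain of the extended state. Equal eigenvalues are shown to be optimal for $m=2$ and suboptimal for every $m\ge3$. For $m=3$, the optimal observer is found in closed form for an infinite sequence of gains. At every order, at most half of the lag in excess of $m$ can be removed. Finally, the factor one half is shown to be sharp: for fixed $\omega$ and $m\to\infty$, the least lag is
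$$
m+\frac{m\omega}{2(1-\omega)}+\frac{\alpha}{1-\omega}\Big(\frac{m\omega(2-\omega)}{4}\Big)^{1/3}+o(m^{1/3}),
$$
where $-\alpha=-2.338\ldots$ is the first zero of the Airy function. The Airy term is the price of monotonicity: it disappears if the observer is only required not to amplify sinusoidal disturbances.

## 1. Introduction

An extended state observer (ESO) treats an unknown disturbance as an additional state [2]. It is usually tuned by bandwidth parameterization [3], which makes all its eigenvalues equal. Chen, Gao and Lin [1] studied this tuning for the discrete-time MB-ESO. They computed the error kernel of each decoupled channel, showed that it depends only on the order and the eigenvalue, and proved that it decreases monotonically. They also emphasized two competing aims: a tight error bound for safety-critical control, and a low gain for noisy measurements.

This raises a question. *Among all monotone MB-ESOs with the same gain on the extended state, does the equal-eigenvalue observer have the smallest error bound? If not, how far is it from the best?*

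Three lines of work are close to this question.

(i) Herbst et al. [4] halve the gains of a continuous-time bandwidth design and obtain similar dynamics with complex poles. Their rule comes from a Riccati equation and does not impose monotonicity.

(ii) Taghavian et al. [5] optimize complex poles under sufficient conditions for a monotone response. Taghavian [6] shows that equal real poles lose nothing when only feasibility is at issue. In probability, the corresponding Erlang law is the least variable phase-type law [7], but it can be beaten with complex poles [8]. Those results concern variance rather than gain and lag.

(iii) Cohn's equal-element analog filter [9] minimizes the sum of the ladder elements, and hence the delay, for a given product. It has no time-domain sign constraint. Theorem 2 below should be regarded as a discrete-time counterpart of this principle.

**Table 1.** Comparison of tuning results.

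| Method | Time | Monotone response | Least lag for a given gain |
|---|---|---|---|
| Equal eigenvalues [1,3] | both | yes | not addressed |
| Half-gain tuning [4] | continuous | not imposed | not addressed |
| Monotonic pole placement [5,6] | continuous | yes | not addressed |
| Equal-element filter [9] | continuous | not imposed | among ladder filters |
| This paper | discrete | yes | among all monotone designs, as specified below |

To our knowledge, the least lag under the monotonicity constraint has not been determined before. The contributions are the following.

**1) Low-Order Designs.** Equal eigenvalues are optimal for order two and for no higher order. The third-order optimum is given explicitly for an infinite sequence of gains (Theorem 1).

**2) A Limit for Every Order.** No monotone observer has less than half the excess lag of the equal-eigenvalue observer with the same gain (Theorem 2).

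**3) Sharp Asymptotics.** For fixed $\omega$ and growing order, we construct monotone observers that approach this factor, and we determine the next term with its constant (Theorem 3). This is the main result.

Section 2 formulates the problem, Section 3 gives the designs, and Section 4 analyzes the least lag. Section 5 contains numerical examples, and Section 6 concludes.

*Notation:* $[w^k]F$ is the $k$-th Taylor coefficient of $F$, and $\mathcal LF(x)=\int_{\mathbb R}e^{-xt}F(t)\,dt$. A polynomial is Schur if its roots lie in the open unit disc. The zeros of $\mathrm{Ai}(-t)$ are $\alpha=\alpha_1<\alpha_2<\cdots$. Powers take their principal values. The letters $K,\kappa$ denote positive constants that may change from line to line. They may depend on the fixed parameters $\omega,\varepsilon$, but not on $m$ or $k$.

## 2. Problem Formulation and Preliminaries

Consider the system
$$
x(k+1)=A_0x(k)+B_0u(k)+E_0f(k),\qquad y(k)=C_0x(k),\tag{1}
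$$
with $x\in\mathbb R^n$, known input $u$, and $f,y\in\mathbb R^p$. Let $c_i^0$ be the $i$-th row of $C_0$. We adopt the assumption of [1].

**Assumption 1.** There are positive integers $r_i$ with $\sum r_i=n$ such that $c_i^0A_0^jE_0=0$ for $j<r_i-1$, and the matrix $V_0$ with rows $c_i^0A_0^{r_i-1}E_0$ is nonsingular.

The MB-ESO is
$$
\begin{aligned}
\hat x(k+1)&=A_0\hat x(k)+B_0u(k)+E_0\hat f(k)+L_x\big(y(k)-C_0\hat x(k)\big),\\
\hat f(k+1)&=\hat f(k)+L_f\big(y(k)-C_0\hat x(k)\big).
\end{aligned}\tag{2}
$$
Let $\chi_L$ be its characteristic polynomial and $T(z)$ the transfer matrix from $f$ to $\hat f$. The observer is called *monotone* if $\chi_L$ is Schur and, starting from rest, every component of $f-\hat f$ is monotone in time after a step in any single $f_j$.

Put $G_0=C_0(zI-A_0)^{-1}E_0$ and $D=G_0^{-1}$.

**Lemma 1.** *Under Assumption 1, $D$ is a polynomial matrix. Let $d_i$ be its row degrees and $D_h$ its leading row coefficient matrix.*

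*(i) If $\chi_L$ is Schur, then $T^{-1}$ is polynomial, $T(1)=I$, and $\det T=\det(L_fV_0)/\chi_L$.*

*(ii) If the observer is monotone, then $\sum d_i=n$ and*
$$
T(z)=\operatorname{diag}\big(\chi_i(1)/\chi_i(z)\big),\qquad L_f=\operatorname{diag}\big(\chi_i(1)\big)D_h,\tag{3}
$$
*where $\chi_i$ is a real monic Schur polynomial of degree $d_i+1$.*

*(iii) If $\sum d_i=n$, then every such choice of the $\chi_i$ is realized by some $L_x,L_f$.*

*Proof.* The matrix $\left[\begin{smallmatrix}zI-A_0&-E_0\\C_0&0\end{smallmatrix}\right]$ has determinant $\det(zI-A_0)\det G_0$. This polynomial tends to $\det V_0$ at infinity, so it is constant. Hence (1) is minimal from $f$ to $y$, and $D$, a block of the inverse, is polynomial. Since $\deg\det D=n$, we have $\sum d_i\ge n$, with equality exactly when $D_h$ is nonsingular.

(i) Replacing $A_0$ by $A_0-L_xC_0$ preserves the determinant above. The resulting transfer matrix $G_L$ therefore also has a polynomial inverse. From (2), $(z-1)\hat f=L_fG_L(f-\hat f)$ and
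$$\chi_L=\det(zI-A_0+L_xC_0)\det\big((z-1)I+L_fG_L\big).$$
It follows that $\chi_L(1)=\det(L_fV_0)\neq0$ and $T^{-1}=I+(z-1)G_L^{-1}L_f^{-1}$, which give (i).

(ii) An off-diagonal step response starts at zero and tends to zero, so monotonicity makes it vanish. By (i), $T$ has the form (3) with $\sum\deg\chi_i=n+p$. The transfer matrix from $y$ to $\hat f$ is $TD=L_f/z+O(z^{-2})$, which forces $\deg\chi_i\ge d_i+1$. All these inequalities are thus equalities, and the formula for $L_f$ follows.

(iii) Write row $i$ of $D$ as $\sum_jD_{ij}z^j$. Since $G_0$ is strictly proper, $d_i\ge1$. By minimality, and omitting $u$, system (1) is similar to
$$
\xi_{i,1}=D_{i,d_i}y,\qquad \xi_{i,j}(k+1)=\xi_{i,j+1}(k)-D_{i,d_i-j}\,y(k)\quad(1\le j\le d_i),
$$
where $\xi_{i,d_i+1}=f_i$. Let the observer use the measured $y$ in these equations, and add $l_{ij}(\xi_{i,1}-\hat\xi_{i,1})$ to the update of $\hat\xi_{i,j}$ for $1\le j\le d_i+1$. Then (3) holds with
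$$\chi_i=(z-1)\big(z^{d_i}+l_{i1}z^{d_i-1}+\dots+l_{i,d_i}\big)+l_{i,d_i+1},$$
which is an arbitrary monic polynomial. $\square$

The condition $\sum d_i=n$ always holds when $p=1$. If it holds and $V_0$ is diagonal, then $d_i=r_i$.

By Lemma 1, it suffices to study one channel, of order $m=d_i+1$. For a real Schur polynomial $\chi=\prod_{j=1}^m(z-\lambda_j)$, define its *gain* and *lag* by
$$
\ell=\chi(1),\qquad \tau=\frac{\chi'(1)}{\chi(1)}=\sum_{j=1}^m\frac1{1-\lambda_j}.
$$
Also put
$$
q(w)=\frac{w^m\chi(1/w)}{\ell},\qquad \frac1{q(w)}=\sum_{k\ge0}g_kw^k .
$$
The channel is monotone exactly when all $g_k\ge0$, and we then call $\chi$ monotone. In that case $(g_k)$ is a probability distribution with $g_0=\ell$ and mean $\tau-m$. Products of monotone polynomials are monotone; their gains multiply and their lags add.

With $\Delta f(k)=f(k+1)-f(k)$, the error from rest is $h*\Delta f$, where $h(k)=\sum_{j\ge k-m}g_j$ for $k\geq1$. In a monotone channel, $h\ge0$ and $\sum h(k)=\tau$. Thus $\tau$ is the best constant in
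$$\sup_k|f(k)-\hat f(k)|\le\tau\sup_k|\Delta f(k)|.$$

The choice $\chi=(z-\omega)^m$ has gain $(1-\omega)^m$ and lag $m/(1-\omega)$. The objective is to determine
$$
\tau_m(\omega)=\inf\{\tau:\ \chi\text{ is monotone of degree }m,\ \ell=(1-\omega)^m\},\qquad 0<\omega<1 .
$$
Throughout, we write
$$
c=1-\omega,\qquad \nu=\frac{\omega}{2c},\qquad \beta=\Big(\frac{m(c^{-3}-c^{-1})}4\Big)^{1/3},\qquad b=\frac\beta\nu .\tag{4}
$$
The equal-eigenvalue lag is then $m+2m\nu$.

**Remark 1.** By (3), fixing the channel gains is the same as fixing $L_f$. The gain also has a noise interpretation. Row $i$ of the transfer matrix from measurement noise to $\hat f$ is row $i$ of $D$ times $\ell/\chi$, and $\log|\chi|$ has mean zero on the unit circle. Equal gain therefore means equal noise amplification in decibels, averaged over frequency.

## 3. Monotone Observer Design

### 3.1. Observers of Low Order

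**Theorem 1.** *Let $0<\omega<1$.*

*(i) $\tau_2(\omega)=2/(1-\omega)$, whereas $\tau_m(\omega)<m/(1-\omega)$ for every $m\ge3$.*

*(ii) Let $a\in(0,1)$ solve $a^3(4-3a)=(1-\omega)^3$. Then*
$$
\tau_3(\omega)\ge\frac{3(2-a^2)}{a(4-3a)}.\tag{5}
$$
*If $a=\frac2{\sqrt3}\sin\frac\pi N$ for an integer $N\ge4$, equality is attained by the eigenvalues*
$$
1-a,\qquad(1-a)e^{\pm2\pi\mathrm i/N}.\tag{6}
$$

*(iii) As $\omega\to1$, the ratio of $\tau_3(\omega)$ to $3/(1-\omega)$ tends to $2^{-1/3}$.*

*Proof.* If all roots are real, the arithmetic–geometric mean inequality gives $\tau\ge m/c$. By Pringsheim's theorem, a monotone $\chi\ne z^m$ has a positive root of maximal modulus. For $m=2$ both roots are therefore real, which proves the first claim.

For $m=3$, put $\mathcal T(s)=1+1/s+s^2(2-s)/\ell$. Its derivative has the sign of $s^3(4-3s)-\ell$. So $\mathcal T$ decreases on $(0,a)$ and increases on $(a,1)$. Moreover $a<c$, $\mathcal T(c)=3/c$, and $\mathcal T(a)$ is the right side of (5).

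Real roots give $\tau\ge\mathcal T(c)$. Otherwise the roots are $1-s,\lambda,\bar\lambda$ with $|\lambda|\le1-s$ and $|1-\lambda|^2=\ell/s$. Then
$$
\tau=\frac1s+1+\frac{1-|\lambda|^2}{|1-\lambda|^2}\ge\mathcal T(s),
$$
with equality when $|\lambda|=1-s$. This proves (5).

For $\lambda=(1-s)e^{2\pi\mathrm i/N}$ with $N\geq4$,
$$
g_k=\ell(1-s)^k\,\frac{\sin((k+1)\pi/N)\,\sin((k+2)\pi/N)}{\sin(\pi/N)\,\sin(2\pi/N)}\ge0,
$$
and the gain is $s\big(s^2+4(1-s)\sin^2(\pi/N)\big)$. Choose the least $N$ with $\sin(\pi/N)\le\sqrt3a/2$. This gain is at most $c^3$ at $s=a$ and exceeds $c^3$ at $s=c$. Hence it equals $c^3$ at some $s\in[a,c)$, and $\tau_3(\omega)\le\mathcal T(s)<3/c$. Multiplying by $(z-\omega)^{m-3}$ completes (i).

If $\sin(\pi/N)=\sqrt3a/2$, we may take $s=a$, which proves (ii). As $\omega\to1$, we have $a\sim4^{-1/3}c$ and $\sin(\pi/N)\sim\sqrt3a/2$. The gain equation then gives $s\sim a$. Both bounds are asymptotic to $3/(2a)$, which proves (iii). $\square$

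**Remark 2.** For small $a$, the logarithms of (6) are approximately $-a$ and $-a\pm\mathrm i\sqrt3a$. This is the third-order half-gain pattern of [4]. Theorem 1 shows that, in this limit, the pattern is the optimal monotone one.

### 3.2. Observers of High Order

The design first specifies an irrational target for $1/q$. It then replaces the reciprocal of the target by a polynomial, and finally restores positivity.

Let
$$W(\zeta)=\frac{1-c/\zeta}{1-c\zeta}.$$
Then $W(e^{\mathrm i\phi})=e^{\mathrm i\theta(\phi)}$, where $\theta(\phi)=2\sum_{j\ge1}c^j\sin(j\phi)/j$, and
$$
1+\theta'(\phi)=\frac{1-c^2}{1+c^2-2c\cos\phi}.\tag{7}
$$
Since $\theta$ is periodic and $W$ has one pole in the unit disc, the equation $W(\zeta)=w$ has exactly one solution $\zeta(w)$ in the disc when $|w|<1$. It is analytic, with $\zeta(0)=c$ and $\zeta'(0)>0$. It continues analytically to $w=1$, with $\zeta(1)=1$ and $\zeta'(1)=\nu$. It also satisfies
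$$
\zeta^{-1}-w\zeta=(1-w)/c.\tag{8}
$$
Thus $\zeta^{-1}$ and $-w\zeta$ have sum $(1-w)/c$ and product $-w$. Consequently $F_j(w)=\zeta^{-j}+(-w\zeta)^j$ is a real polynomial of degree $j$, of Chebyshev–Faber type.

Fix $\varepsilon>0$ and define
$$
\rho(t)=\frac{\mathrm{Ai}(-t)^2}{(t-\alpha)^2},\qquad \Psi(x)=e^{-x^3/12}\mathcal L\rho(x),\qquad \Psi_\varepsilon(x)=\frac{\Psi(x)}{(1+\varepsilon x)^8}.
$$
The target is
$$
\mathcal G(w)=\zeta(w)^m\,\Psi_\varepsilon\big(b(1-\zeta(w))\big)=\sum_{k\ge0}a_kw^k .\tag{9}
$$
Expand $1/\Psi_\varepsilon(b(1-\zeta))=\sum_{i\geq0}p_i\zeta^i$. With $\delta=\exp(m^{1/12})$ and $\varrho=\exp(-m^{-5/6})$, set
$$
q_0=\sum_{i<m}p_iF_{m-i},\qquad q(w)=\frac{q_0(\varrho w)-\delta}{q_0(\varrho)-\delta},\qquad\chi(z)=\frac{z^mq(1/z)}{q(0)} .\tag{10}
$$
Section 4.3 proves that this $\chi$ is monotone for large $m$.

## 4. Analysis of the Least Lag

### 4.1. A Bound for Every Order

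Call a real monic Schur polynomial *non-amplifying* if $|\ell/\chi|\le1$ on the unit circle. Every monotone polynomial is non-amplifying.

**Theorem 2.** *Every non-amplifying $\chi$ of degree $m$ and gain $\ell=(1-\omega)^m$ satisfies*
$$
\tau\ge m+m\nu=\frac m2\big(1+\ell^{-1/m}\big).\tag{11}
$$
*For fixed $\omega$, the least lag in this class is $m+m\nu+O(1)$.*

*Proof.* Put $\Lambda(w)=c^{-1}\prod_j(1-\lambda_jw)^{1/m}$, so that $\Lambda^m=q$ and $\Lambda(1)=1$. Define
$$
Z(w)=\frac{\Lambda-w/\Lambda}{1-w},\qquad R(w)=\big(Z(w)-c^{-1}\big)\frac{1-w^2}{w}.
$$
Both are analytic on the closed disc. We have $Z(0)=1/c$ and $Z(1)=1+2(\tau-m)/m$. The passage from $Z$ to $R$ is Rogosinski's device for typically real functions [10].

Let $w=e^{-\mathrm i\phi}$ with $0<\phi<\pi$. For $|\lambda|<1$, the number $(1-\lambda w)(1-\bar\lambda w)/w$ has imaginary part $(1-|\lambda|^2)\sin\phi>0$. By continuity from $\lambda=0$,
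$$0<\phi+\arg(1-\lambda w)+\arg(1-\bar\lambda w)<\pi .$$
Averaging over the roots shows that $\Xi=e^{\mathrm i\phi/2}\Lambda$ has argument in $(0,\pi/2)$. Since $|\Xi|\ge1$, it follows that $\operatorname{Re}(\Xi-1/\Xi)\ge0$. Now $Z=(\Xi-1/\Xi)/(2\mathrm i\sin(\phi/2))$, so $\operatorname{Re}R=-2\sin\phi\operatorname{Im}Z\ge0$.

By symmetry and the minimum principle, $\operatorname{Re}R\ge0$ on the disc. By Harnack's inequality, $R(w)\frac{1+w}{1-w}=(Z-c^{-1})\frac{(1+w)^2}{w}$ is nondecreasing on $(0,1)$. Hence
$$
0\le Z(w)-c^{-1}\le Z(1)-c^{-1}=\frac2m(\tau-m-m\nu),\qquad0<w<1.\tag{12}
$$
This proves (11).

For the last claim, let $U=(\zeta^{-m}-(-w\zeta)^m)/(\zeta^{-1}+w\zeta)$, a polynomial of degree $m-1$. Take $q=\frac12\big(F_m+(1+w)U\big)$. The reversal $P\mapsto w^mP(1/w)$ multiplies $F_m$ and $(1-w)U$ by $(-1)^m$, and $(1+w)U$ by $(-1)^{m-1}$. Also
$$F_m^2-\big((1+w)^2+(c^{-2}-1)(1-w)^2\big)U^2=4(-w)^m .$$
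On the unit circle, these facts give $|q|^2=1+\frac14(c^{-2}-1)|(1-w)U|^2\ge1$. As $c$ increases to $1$, $q$ deforms to the constant $1$, so it has no zeros in the disc.

Near $w=1$ we have $q=\zeta^{-m}+O((1-w)^2)$, so the lag is $m+m\nu$. The gain is $2c^m/(1+c)$. Changing $c$ by $O(1/m)$ gives the prescribed gain and changes the lag by $O(1)$. $\square$

**Remark 3.** The bound also constrains coupled observers. Suppose that (2) is stable and $\|T\|\le1$ on the unit circle in some induced norm. By Lemma 1(i), Theorem 2 applies to $\chi_L$ and gives
$$-\operatorname{tr}T'(1)\ge\frac{n+p}2\Big(1+\det(L_fV_0)^{-1/(n+p)}\Big).$$
Here $-T'(1)$ maps the slope of a ramp disturbance to the steady-state error.

### 4.2. The Limiting Extremal Problem

The first lemma is a quadrature formula of the kind familiar from de Branges spaces [11]; see [12] for the Airy space. Using such formulas for one-sided extremal problems is a known technique [13]. We prove the version needed here.

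**Lemma 2.** *Let $F$ be real and continuous, with $e^{-\sigma t}F\in L^1(\mathbb R)$ for all $\sigma\ge0$. Suppose that $|\mathcal LF(x)|\le K|e^{x^3/12}|(1+|x|)^{-2}$ for $\operatorname{Re}x>0$. Then*
$$\int_{\mathbb R}F(t)\,dt=\sum_{j\ge1}\frac{F(\alpha_j)}{\mathrm{Ai}'(-\alpha_j)^2}.$$

*Proof.* Laplace inversion on any line $\operatorname{Re}x>0$ extends $F$ to an entire function. Let $t=re^{\mathrm i\phi}$ with $0<\phi\le\pi$. Put $x_*=2(-t)^{1/2}$ and $\sigma=\operatorname{Re}x_*=2\sqrt r\sin(\phi/2)$. On the line $x=x_*+\mathrm iv$,
$$\operatorname{Re}(xt+x^3/12)=-\operatorname{Re}x_*^3/6-\sigma v^2/4 .$$
Splitting the inversion integral at $|v|=\sqrt r$ gives
$$
|F(t)e^{x_*^3/6}|\le K\big(r^{-1}\sigma^{-1/2}+e^{-\sigma r/4}\big).\tag{13}
$$

Let $M(t)=\mathrm{Bi}(-t)/\mathrm{Ai}(-t)$. By the Wronskian identity, its residue at $\alpha_j$ is $1/(\pi\mathrm{Ai}'(-\alpha_j)^2)$. Take $r\to\infty$ with $\frac23r^{3/2}\in\pi(\mathbb Z+\frac14)$. On the upper semicircle, the connection and asymptotic formulas [14, §§9.2, 9.7] give
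$$|\mathrm{Ai}(-t)|\ge\kappa r^{-1/4}|e^{-x_*^3/12}|,\qquad|\mathrm{Bi}(-t)+\mathrm i\,\mathrm{Ai}(-t)|\le Kr^{-1/4}|e^{x_*^3/12}| .$$
By (13), the integral of $F(M+\mathrm i)$ over this semicircle is $O(r^{-1/4})$. The same holds for $F(M-\mathrm i)$ on the lower semicircle. Hence $\oint_{|t|=r}FM\,dt=2\mathrm i\int_{-r}^rF\,dt+o(1)$, and the residue theorem finishes the proof. $\square$

**Lemma 3.** *Let $Y$ be an integrable real random variable such that $\Phi(x)=\mathbb Ee^{-xY}$ exists and satisfies $|\Phi(x)|\le|e^{x^3/12}|$ for $\operatorname{Re}x>0$. Then $\mathbb EY\ge\alpha$.*

*Proof.* We first show that $|\Phi'(x)|\le K(1+|x|)^2|e^{x^3/12}|$. For $\operatorname{Re}x\ge(1+|x|)^{-2}$, this follows from Cauchy's estimate for $e^{-x^3/12}\Phi$. For the other $x$, we have $|\operatorname{Re}x^3|\le3$ and $|\Phi'|\le\mathbb E[|Y|(1+e^{-Y})]<\infty$.

Add to $Y$ an independent gamma variable with transform $(1+\varepsilon x)^{-4}$. The sum has a continuous density $P\ge0$, and $F=(t-\alpha)P$ satisfies the hypotheses of Lemma 2. Since every $F(\alpha_j)\ge0$, we obtain $\mathbb EY+4\varepsilon-\alpha\ge0$. Let $\varepsilon\to0$. $\square$

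The next lemma shows that $\rho$ has the extremal mean $\alpha$. Its transform must also be free of zeros, because the observer has no zeros.

**Lemma 4.** *The function $\rho$ is a probability density with mean $\alpha$. On $\operatorname{Re}x\ge0$ the following hold.*

*(i) $\Psi(x)=e^{-\alpha x-x^3/12}\big(1+x^{3/2}G_1(x)\big)$, where $G_1$ is entire and $G_1(0)=2/(3\sqrt\pi)$.*

*(ii) As $|x|\to\infty$, $\Psi(x)=\frac8{\sqrt\pi}x^{-9/2}(1+O(|x|^{-1}))$, and $\Psi^{(j)}(x)=O(|x|^{2j-9/2})$ for $j\le3$.*

*(iii) $\Psi$ has no zeros.*

*Proof.* Put $\psi(x)=\alpha x+x^3/12$ and $G=e^{\psi}\Psi=e^{\alpha x}\mathcal L\rho$. We use the known identity
$$\int_{\mathbb R} e^{xt}\mathrm{Ai}(t)^2dt=\frac{e^{x^3/12}}{2\sqrt{\pi x}},\qquad\operatorname{Re}x>0$$
(see [15]). It gives $G''=e^\psi/(2\sqrt{\pi x})$. By the Riemann–Lebesgue lemma, $G\to0$ as $x\to1+\mathrm i\infty$. Integrating twice and rotating the contour yields
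$$
G(x)=\int_x^{\infty e^{\mathrm i\pi/3}}(y-x)\frac{e^{\psi(y)}}{2\sqrt{\pi y}}\,dy .\tag{14}
$$

By symmetry, assume $0\le\arg x\le\pi/2$. For large $|x|$, integrate along $|y|=|x|$ to the ray $\arg y=\pi/3$, and then along that ray. On the arc, $\operatorname{Re}\psi(y)\le\operatorname{Re}\psi(x)+K$, and on the ray $\operatorname{Re}\psi$ decreases. Repeated integration by parts gives the first formula in (ii), together with $e^{-\psi}G'=O(|x|^{-5/2})$. The derivative bounds then follow from the explicit $G''$.

Lemma 2 now applies to $\rho$ and to $(t-\alpha)\rho$. It gives $\int\rho=1$ and $\int(t-\alpha)\rho=0$. Therefore
$$
G(x)=1+\int_0^x(x-y)\frac{e^{\psi(y)}}{2\sqrt{\pi y}}\,dy,\tag{15}
$$
which proves (i).

For (iii), we follow the argument of $G(\mathrm iv)$ for $v\ge0$. Write $\psi(\mathrm iv)=\mathrm i\vartheta(v)$, where $\vartheta(v)=\alpha v-v^3/12$ is maximal at $v_0=2\sqrt\alpha$. From $2.338<\alpha<2.339$ we get $4.76<\vartheta(v_0)<4.77$ and $\vartheta(1.9)>3.87$.

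For $v\le1.9$, (15) gives $|G(\mathrm iv)-1|\le2v^{3/2}/(3\sqrt\pi)<0.99$. So $\operatorname{Re}G(\mathrm iv)>0$ there.

For $v\ge v_0$, integrate in (14) along the curve $y=X+\mathrm iY$ on which $\operatorname{Im}\psi$ equals $\vartheta=\vartheta(v)$:
$$X^2=Y^2/3-4\alpha+4\vartheta/Y,\qquad X\ge0,\quad Y\ge v .$$
Since $\vartheta\le\frac43\alpha^{3/2}$ and $Y\ge2\sqrt\alpha$, we have $X^2\le Y^2/3$ and $XX'=Y/3-2\vartheta/Y^2\ge0$. Moreover,
$$(XX')^2-X^2/3=\tfrac43\big(\alpha-2\vartheta/Y+3\vartheta^2/Y^4\big)\ge0 .$$
For $\vartheta>0$, the last inequality is the arithmetic–geometric mean inequality for $\alpha/3,\alpha/3,\alpha/3,3\vartheta^2/Y^4$. Thus $\arg y\in[\pi/3,\pi/2]$, $\arg dy\in[0,\pi/3]$, and $\arg(y-\mathrm iv)\in[0,\pi/2]$. After division by $e^{\mathrm i\vartheta}$, the differential in (14) has argument in $(-\pi/4,3\pi/4)$.

For $1.9\le v<v_0$, integrate along the imaginary axis to $\mathrm iv_0$, and then along the curve for $v_0$. Divide by $e^{\mathrm i\vartheta(v_0)}$. On the curve, the same bounds hold. On the segment, the argument lies in $(3\pi/4-0.9,\,3\pi/4)$.

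Consequently, for $v\ge1.9$, $G(\mathrm iv)$ is nonzero and has an argument within $\pi/2$ of
$$\vartheta(\max(v,v_0))+\pi/4-2\pi .$$
At $v=1.9$ this number lies in $(-1,0)$, so this is the branch continued from $G(0)=1$. Hence $\arg\Psi(\mathrm iv)\in(-9\pi/4,-5\pi/4)$ for $v\ge v_0$, and by (ii) it tends to $-9\pi/4$. On the boundary of a large right half-disc, the diameter therefore contributes $9\pi/2+o(1)$ to the change of argument. The arc contributes $-9\pi/2+o(1)$. The argument principle proves (iii). $\square$

### 4.3. Sharp Asymptotics

We first show that the target (9) has positive coefficients up to about twice its mean. Let $k_0=\lceil m\nu\rceil$.

**Lemma 5.** *Fix $\omega$ and $\varepsilon$. For all large $m$, we have $|a_k|\le K$ for every $k$, and*
$$
a_k\ge m^{-K}\max_{j\le k}|a_j|\quad(k<2k_0),\qquad a_k\ge m^{-K}\quad(k_0\le k<2k_0).
$$

*Proof.* The first bound holds because $\Psi_\varepsilon$ is bounded. Substituting $w=W(\zeta)$ in Cauchy's formula and moving the contour to $|\zeta|=1$ gives
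$$
a_k=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi_\varepsilon\big(b(1-e^{\mathrm i\phi})\big)\,e^{\mathrm i(m\phi-k\theta(\phi))}\,\theta'(\phi)\,d\phi .\tag{16}
$$
Let $k=m\nu+t\beta<2k_0$ and $\phi=u/b$. Then
$$
\beta a_k=\frac1{2\pi}\int_{-\pi b}^{\pi b}e^{-\mathrm itu}J(u)\,du,\qquad J(u)=\Psi_\varepsilon\big(b(1-e^{\mathrm iu/b})\big)\,e^{\mathrm i\Theta(u)}\,\nu\theta'(u/b),
$$
where $\Theta(u)=k(\phi/\nu-\theta(\phi))$. We have $\theta'(0)=1/\nu$, $\theta'''(0)=-2c(1+c)/(1-c)^3$, and $k=O(b^3)$. Hence $|\Theta^{(j)}(u)|\le K|u|^{3-j}$ for $j\le3$, and $\Theta(u)\to u^3/12$ when $t$ is bounded. Also $|b(1-e^{\mathrm iu/b})|\ge2|u|/\pi$.

We treat three ranges, separated by a large constant $t_0$.

*Range $|t|\le t_0$.* By dominated convergence, $\beta a_k-\rho_\varepsilon(t)\to0$ uniformly. Here $\rho_\varepsilon$ is the convolution of $\rho$ with the gamma density whose transform is $(1+\varepsilon x)^{-8}$. It is continuous and strictly positive, so $a_k\ge\kappa/\beta$.

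*Range $t\ge t_0$.* Let $J_0(u)$ be $G_1(0)(-\mathrm iu)^{3/2}$ times a fixed smooth cutoff, supported in $[-1,1]$ and equal to one near zero. By Lemma 4(i), $J-J_0$ is $C^2$, and its third derivative is $O(|u|^{-1/2})$ on $[-1,1]$. By Lemma 4(ii), $J^{(j)}(u)=O(|u|^{-6})$ for $|u|\ge1$ and $j\le3$. These bounds are uniform in $m$ and $k$.

Three integrations by parts show that $J-J_0$ contributes $O(t^{-3}+b^{-6})$. This is $O(t^{-3})$ because $t\le Kb^2$. The standard Fourier asymptotics of the power singularity $J_0$ then give
$$
\beta a_k=\frac{G_1(0)}{\Gamma(-3/2)}t^{-5/2}+O(t^{-3})=\frac{t^{-5/2}}{2\pi}+O(t^{-3}).
$$
For large $t_0$, it follows that $a_k\ge m^{-K}$. Both claims thus hold in the first two ranges.

*Range $t\le-t_0$.* The coefficients can be exponentially small here, so we use a recurrence.

By Lemma 4, $\Psi_\varepsilon(x)=\int_0^\infty e^{-xy}P(y)\,dy$ for a bounded continuous real function $P$. Inversion on $\operatorname{Re}x=1/y$ shows that $P(y)\sim\kappa y^{23/2}$ as $y\to0$. The integral of $e^{-x_0y}P$ near zero is thus of order $x_0^{-25/2}$, while the rest is exponentially small in $x_0$. We can therefore fix $x_0$ so large that
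$$
S(y):=\int_0^ye^{-x_0s}P(s)\,ds\ge\kappa\min(1,y)^{25/2}\qquad(y\ge0).\tag{17}
$$

Let $\gamma_{j,k}=[w^k]\zeta^j$ for $j\ge1$. For fixed $k$, put $e_j=(1+k/j)\gamma_{j,k}$. The analogue of (16) and the periodicity of $\theta$ give
$$e_j=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(j\phi-k\theta)}(1+\theta')\,d\phi,\qquad \frac{k\,e_j}{j+k}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(j\phi-k\theta)}\,d\phi .$$
By (7),
$$
e_{j-1}+e_{j+1}=(2+v_j)e_j,\qquad v_j=\frac{2\omega(j\nu-k)}{j+k}.
$$
For $j\ge m$ we have $v_j\ge v_m\ge\kappa t_0/b^2$. Set $\lambda=1-2x_0/b$, and take $t_0$ large enough that $2+v_j\ge\lambda+1/\lambda$.

As a function of $j$, $\gamma_{j,k}$ is $c^j$ times a polynomial with positive leading coefficient. Since $\lambda>c$, we have $0<e_{j+1}\le\lambda e_j$ for all sufficiently large $j$. The recurrence carries this inequality down to $j=m-1$. With $\lambda_0=1-x_0/b$, we conclude that
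$$
0<\gamma_{j+1,k}\le\lambda_0\gamma_{j,k}\qquad(j\ge m-1).\tag{18}
$$
By (8), $c^{-1}\gamma_{m,k}-\gamma_{m-1,k}=c^{-1}\gamma_{m,k-1}-\gamma_{m+1,k-1}$. Together with (18), this shows that $\gamma_{m,k}\ge\gamma_{m,k-1}$ throughout the present range.

Write $\Psi_\varepsilon(b(1-\zeta))=\sum_is_i\zeta^i$, so that $|s_i|\le K$ and $a_k=\sum_is_i\gamma_{m+i,k}$. With $b'=b\lambda_0$, (17) gives, for every $I\geq0$,
$$
\sum_{i\le I}s_i\lambda_0^i=[\zeta^I]\frac{\Psi_\varepsilon(x_0+b'(1-\zeta))}{1-\zeta}=\int_0^\infty S(y/b')\frac{y^Ie^{-y}}{I!}\,dy\ge\kappa b^{-25/2}.
$$
By (18), the sequence $\lambda_0^{-i}\gamma_{m+i,k}$ is nonincreasing, and it tends to zero. Abel summation gives $a_k\ge\kappa b^{-25/2}\gamma_{m,k}$. For $j\le k$, (18) also gives $|a_j|\le Kb\gamma_{m,j}\le Kb\gamma_{m,k}$. This completes the proof. $\square$

**Theorem 3.** *For fixed $\omega\in(0,1)$ and $m\to\infty$,*
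$$
\tau_m(\omega)=m+\frac{m\omega}{2(1-\omega)}+\frac{\alpha}{1-\omega}\Big(\frac{m\omega(2-\omega)}4\Big)^{1/3}+o(m^{1/3}).\tag{19}
$$

*Proof.* By (4), the claim is that $\tau_m(\omega)=m+m\nu+(\alpha+o(1))\beta$.

*(i) Lower bound.* Suppose that, along a sequence of orders, there are monotone polynomials with gain $c^m$ and $\tau\le m+m\nu+A\beta$. We show that $A\ge\alpha$. Let $X_m$ have distribution $(g_k)$, and put $Y_m=(X_m-m\nu)/\beta$. Then $\mathbb EY_m\le A$.

Use $\Lambda,Z,R$ from the proof of Theorem 2, and set $s=x/\beta$. The function
$$R_m(x)=\tfrac m4R(e^{-s})=\tfrac m2\big(Z(e^{-s})-c^{-1}\big)\sinh s$$
has nonnegative real part on $\operatorname{Re}x>0$. By (12), $R_m(1)$ is bounded. Hence the $R_m$ are locally uniformly bounded.

The function $\xi=s/2+\log\Lambda(e^{-s})$ satisfies
$$
\sinh\xi=Z(e^{-s})\sinh\frac s2=\frac1c\sinh\frac s2+\frac{R_m(x)}{m\cosh(s/2)} .
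$$
The right side tends to zero locally uniformly, and $\xi$ is real for real $x$. So the principal inverse applies, and its Taylor expansion gives
$$m\xi=\frac{ms}{2c}-\frac{x^3}{12}+R_m(x)+o(1).$$
Therefore
$$
\mathbb Ee^{-xY_m}=\frac{e^{m\nu s}}{q(e^{-s})}=\exp\Big(\frac{x^3}{12}-R_m(x)+o(1)\Big).\tag{20}
$$

In particular, $\mathbb Ee^{-\sigma Y_m}$ is bounded for every $\sigma>0$, and hence so is $\mathbb E|Y_m|$. A subsequence converges in distribution to an integrable $Y$. The negative parts are uniformly integrable, so Fatou's lemma gives $\mathbb EY\le A$. The variables $e^{-xY_m}$ are also uniformly integrable, so (20) gives $|\mathbb Ee^{-xY}|\le|e^{x^3/12}|$. Lemma 3 yields $A\ge\alpha$.

*(ii) Stability of the design (10).* By Lemma 4, $1/\Psi_\varepsilon(b(1-\zeta))$ is analytic and bounded by $m^K$ on the unit disc. Hence $|p_i|\le m^K$. By the maximum principle,
$$
\mathcal E:=\frac1{\mathcal G}-q_0=\sum_{i\ge m}p_i\zeta^{i-m}-\sum_{i<m}p_i(-w\zeta)^{m-i}
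$$
is bounded by $m^K$ for $|w|<1$. With $H=(\delta+\mathcal E)\mathcal G$,
$$
\frac1{q_0-\delta}=\frac{\mathcal G}{1-H}.\tag{21}
$$
The Schwarz–Pick lemma gives $|\zeta(w)|\le(c+|w|)/(1+c|w|)$. Therefore
$$
|H(w)|\le K\delta\exp(-\kappa m^{1/6})\qquad(|w|\le\varrho^{1/2}),\tag{22}
$$
which tends to zero faster than any power of $m$. So $q_0-\delta$ has no zeros in this disc, and $\chi$ is Schur.

*(iii) Monotonicity.* For $k<2k_0$, Lemma 5 gives $|[w^k]\mathcal E\mathcal G|\le m^Ka_k\le\delta a_k/2$. Thus $[w^k]H\ge\delta a_k/2$ for these $k$. For every $k$, we have $|[w^k]H|\le K\delta$.

Let $\eta=m^{-K}$ be the lower bound of Lemma 5 on $[k_0,2k_0)$. Put $M=\delta\eta/4$ and $V=1/(1-Mw^{k_0})$. Both $\mathcal G$ and $(H-Mw^{k_0})/\delta$ have coefficients $u_k$ satisfying
$$u_k\ge0\ \ (k<k_0),\qquad u_k\ge\eta/4\ \ (k_0\le k<2k_0),\qquad u_k\ge-K\ \ (k\ge2k_0).$$
The product of any such series with $V$ has nonnegative coefficients. Indeed, for $k<k_0$ and $j\ge1$, its coefficient of index $k+jk_0$ is
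$$\sum_{i=0}^jM^{j-i}u_{k+ik_0}\ge M^{j-1}\Big(\frac\eta4-\frac K{M-1}\Big)>0 .$$
As formal power series,
$$
\frac{\mathcal G}{1-H}=\frac{\mathcal GV}{1-(H-Mw^{k_0})V}.
$$
Since $0\le H(0)<1$, the right side has nonnegative coefficients. By (21), so does $1/q$.

*(iv) Gain and lag.* By (22) and Cauchy's estimate, $H(0)$, $H(\varrho)$ and $H'(\varrho)$ tend to zero. Also $1-\zeta(\varrho)=O(m^{-5/6})$, so $b(1-\zeta(\varrho))\to0$. Lemma 4 gives $\Psi_\varepsilon(0)=1$ and $\Psi_\varepsilon'(0)=-\alpha-8\varepsilon$. Hence
$$
\ell=(1+o(1))\frac{\mathcal G(0)}{\mathcal G(\varrho)}=c^me^{O(m^{1/6})},
$$
$$
\tau-m=\frac{\varrho\,\mathcal G'(\varrho)}{\mathcal G(\varrho)}+o(1)=m\nu+(\alpha+8\varepsilon+o(1))\beta .
$$

To obtain the exact gain, let $j=\lceil m^{1/4}\rceil$ and apply the design at order $m-j$. Multiply the result by $(z-1+c')^j$, with $c'$ chosen to make the total gain $c^m$. Then $c'=ce^{O(m^{-1/12})}\in(0,1)$. The product is monotone, and its lag differs from the expression above by $o(\beta)$. Letting $\varepsilon\to0$ proves the upper bound. $\square$

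**Remark 4.** Theorems 2 and 3 show that imposing monotonicity on a non-amplifying observer raises the least lag by $(\alpha+o(1))\beta$.

They can also be read at fixed lag. Consider monotone designs whose lag is at most the equal-eigenvalue value $m/(1-\omega)$. By (11), they satisfy $\ell^{1/m}\ge(1-\omega)/(1+\omega)$. By (19), any larger constant below one is achievable for large $m$. For fixed $\omega$, the best gain reduction is therefore a factor $(1+\omega)^{m-o(m)}$, which is exponential in the order.

## 5. Numerical Examples and Discussion

Table 2 evaluates the closed forms in Theorem 1. The last column divides the gain of the optimal observer by the gain that equal eigenvalues need to reach the same lag.

**Table 2.** Optimal third-order monotone observers.

| $N$ | $\omega$ | Equal-eigenvalue lag | Optimal lag | Gain ratio |
|---|---|---|---|---|
| 6 | 0.241 | 3.95 | 3.82 | 0.90 |
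| 12 | 0.564 | 6.88 | 6.18 | 0.72 |
| 60 | 0.906 | 31.76 | 25.95 | 0.55 |
| 146 | 0.961 | 76.55 | 61.50 | 0.52 |

The last row matches the series elastic actuator example of [1], which has two third-order channels, a sampling time of 1 ms, and $\omega\approx0.9608$. Replace each triple eigenvalue by (6) with $N=146$, so that $1-a\approx0.97516$. The reconstruction remains monotone and $L_f$ is unchanged, while the lag falls from 76.5 ms to 61.5 ms. No monotone MB-ESO with this $L_f$ has a smaller lag in either channel.

Formula (19) is asymptotic and should not be used as an approximation at such small orders. Likewise, the design (10) is proved monotone only for sufficiently large $m$.

## 6. Conclusion and Future Work

### 6.1. Conclusion

For a fixed gain on the extended state, equal eigenvalues give the best monotone MB-ESO only at order two. At order three and small gain, complex eigenvalues reduce the lag by a factor approaching $2^{-1/3}$. At any order, at most half of the excess lag can be removed. For fixed $\omega$ this limit is approached as the order grows, with a correction determined by the first zero of the Airy function.

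### 6.2. Future Work

The exact value of $\tau_m(\omega)$ remains open for each fixed $m\ge4$, and for $m=3$ between the gains covered by Theorem 1. The present problem fixes $L_f$ but constrains neither $L_x$ nor the noise variance. Adding either constraint leads to a different extremal problem.
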